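\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\CC}{\mathcal C}

\title{On Stam's inequality for the generalized Fisher information distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the \emph{generalized Fisher information distance} is subadditive under convolution when the targets are log-concave densities on the real line. For at most $n$ identically distributed summands having the mean of such a target, we show that the best constant in \emph{Stam's inequality} equals, up to absolute factors, the best constant in an elementary inequality for sample means. We deduce a characterization of the log-concave targets for which this constant is bounded in $n$, and find its order of growth for the log-concave power exponential targets.
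\end{abstract}

\section{Foreword}

Ley and Swan \cite{LS11,LS13} obtained from a factorization of Stein operators a Fisher information distance $\J(p,q)$ between a general target $p$ and a density $q$. When $p$ is Gaussian, this distance owes its role in limit theorems to Stam's inequality, by which $n\J(p^{*n},q^{*n})\le \J(p,q)$ whenever $q$ has the mean of $p$ (see \cite{St59}, \cite{Bl65}, \cite{JB04} or \cite{ABBN04}). We ask which other targets satisfy this inequality up to a constant, and by how much the rest fail it. We answer both questions for log-concave targets on the real line.

\section{Results}

Throughout, $p$ is a log-concave probability density on $\R$ and $S=(a,b)$ is the interior of its support. We write $\rho_h=h'/h$ for the score of a density $h$, $h_n$ for its $n$th convolution power, and $\rho=\rho_p$.

\begin{definition}
Suppose that the density $q$ vanishes outside $S$ and that $g=\sqrt{q/p}$ is locally absolutely continuous on $S$. Put $r(p,q)=\rho_p-\rho_q$. The \emph{generalized Fisher information distance} is
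$$\J(p,q)=\E_q[r(p,q)^2]=4\,\E_p[(g')^2].$$
For all other $q$ we set $\J(p,q)=\infty$.
\end{definition}

With $\T(f,p)=(fp)'/p$ the Stein operator, the factorization of \cite{LS11} reads, inside $S$,
\begin{equation}\label{eq:facto}
\T(f,p)=\T(f,q)+f\,r(p,q).
\end{equation}
Our first result requires no relation between the means.

\begin{theorem}[Subadditivity]\label{th:sub}
Let $p$ and $\tilde p$ be log-concave densities on $\R$. For all densities $q$ and $\tilde q$,
$$\J(p*\tilde p,\,q*\tilde q)\le \J(p,q)+\J(\tilde p,\tilde q).$$
\end{theorem}

\begin{proof}
Assume the right side finite and write $q=g^2p$, $\tilde q=\tilde g^2\tilde p$. Take independent $X\sim p$ and $\tilde X\sim\tilde p$. For $s$ interior to the support of $p*\tilde p$ and $0<v<1$, let $\xi(s,v)$ be the $v$-quantile of $X$ given $X+\tilde X=s$. Since $\tilde p$ is log-concave, these conditional laws have monotone likelihood ratio, so $\xi$ is nondecreasing in $s$. So is $s-\xi$, which is the conditional $(1-v)$-quantile of $\tilde X$. Thus $\xi(\cdot,v)$ is Lipschitz, with derivative $w\in[0,1]$.

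Put $\Gamma(s,v)=g(\xi)\tilde g(s-\xi)$. This function is locally absolutely continuous in $s$, and by convexity
$$(\partial_s\Gamma)^2\le w\,g'(\xi)^2\tilde g(s-\xi)^2+(1-w)\,g(\xi)^2\tilde g'(s-\xi)^2 .$$
The map $(s,v)\mapsto(\xi,s-\xi)$ sends $(p*\tilde p)(s)\,ds\,dv$ to the law of $(X,\tilde X)$. Hence, with norms taken in $L^2(0,1)$,
$$4\int\|\partial_s\Gamma(s,\cdot)\|^2(p*\tilde p)(s)\,ds\le \J(p,q)+\J(\tilde p,\tilde q).$$
Finally $\sqrt{(q*\tilde q)/(p*\tilde p)}=\|\Gamma\|$. By Minkowski's inequality this function is locally absolutely continuous, and its derivative is at most $\|\partial_s\Gamma\|$ in absolute value.
\end{proof}

The monotonicity used here is Efron's \cite{Ef65}; its quantile form can be found in \cite{SW17}. The choice $\tilde q=\tilde p$ shows that adding log-concave noise cannot increase the distance to a log-concave target. Wibisono \cite{Wi25} proved this for Gaussian noise, in every dimension, and showed that it can fail when the target is not log-concave. Convolution inequalities are also known for other functionals, tailored to Poisson, compound Poisson and stable targets \cite{KHJ05,BJKM10,To15}.

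We now turn to identical summands. The quantity $m\J(p_m,q_m)$ is the distance between the two sums after division by $\sqrt m$.

\begin{definition}
The \emph{Stam constant} $\Sigma_n=\Sigma_n(p)$ is the smallest number such that
$$m\,\J(p_m,q_m)\le \Sigma_n\,\J(p,q)$$
for all $m\le n$ and all densities $q$ with the same mean as $p$.
\end{definition}

Theorem \ref{th:sub} gives $1\le\Sigma_n\le n^2$. The constant is invariant under affine maps, so we take $p$ centred. The function $\Lambda(t)=\log\E_p[e^{tX}]$ is finite on an open interval, which $\Lambda'$ maps increasingly onto $S$. Let $\theta=(\Lambda')^{-1}$, the derivative of the Cram\'er transform. The tilted density
$$p^x(y)=e^{\theta(x)y-\Lambda(\theta(x))}p(y)$$
is log-concave, has mean $x$ and variance $1/\theta'(x)$, and satisfies $\J(p,p^x)=\theta(x)^2$.

\begin{definition}
The \emph{moment constant} $M_n=M_n(p)$ is the smallest number such that
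$$m\,\E[\theta(\bar X_m)^2]\le M_n\,\E[\theta(X)^2]$$
for all $m\le n$ and all centred random variables $X$ with values in $S$. Here $\bar X_m$ is the average of independent copies $X_1,\dots,X_m$ of $X$.
\end{definition}

Since $\theta$ increases and $\theta(0)=0$, we have
\begin{equation}\label{eq:crude}
\theta(\bar X_m)^2\le\textstyle\sum_i\theta(X_i)^2,
\end{equation}
so that $1\le M_n\le n^2$.

\begin{example}\label{ex}$\mbox{}$
\begin{enumerate}
\item For the standard Gaussian, $\theta(x)=x$ and $M_n=1$. Stam's inequality says that $\Sigma_n=1$.
\item For any centred target, let $X$ equal $x$ with probability $\varepsilon$ and $-\varepsilon x/(1-\varepsilon)$ otherwise. Then $\E[\theta(\bar X_m)^2]=m\varepsilon\,\theta(x/m)^2+O(\varepsilon^2)$. Letting $\varepsilon\to0$, we see that $K=\sqrt{M_n}$ satisfies
\begin{equation}\label{eq:K}
m\,|\theta(x/m)|\le K|\theta(x)|\qquad(x\in S,\ m=1,\dots,n).
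\end{equation}
\end{enumerate}
\end{example}

Our main result is that the two constants are always comparable.

\begin{theorem}[Stam's inequality for log-concave targets]\label{th:main}
There are absolute constants $c,C>0$ such that, for every centred log-concave density $p$ on $\R$ and every $n\ge1$,
$$c\,M_n(p)\le\Sigma_n(p)\le C\,M_n(p).$$
\end{theorem}

We prepare the proof with some standard facts and three lemmas. For the rest of this section $p$ has mean $0$ and variance $1$, and $c,C$ are positive absolute constants which may change from line to line. A bar denotes an average over $n$ independent copies, as in $\bar\rho=n^{-1}\sum_i\rho(X_i)$, and $T=n\bar X$. Under $\E_h$ the $X_i$ have density $h$.

Convolution preserves log-concavity. If $X$ has a log-concave density $h$ with mean $\mu$ and variance $\sigma^2$, then (see \cite[Section 5]{LV07})
\begin{equation}\label{eq:lc}
\frac1{8\sigma}\le h(\mu)\le\sup h\le\frac1\sigma,\qquad \frac1e\le\Prob(X\ge\mu)\le 1-\frac1e,\qquad \Prob(|X-\mu|>t\sigma)\le e^{1-t},
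\end{equation}
and ${\rm Var}(f(X))\le C\sigma^2\E[f'(X)^2]$ for locally absolutely continuous $f$ (see \cite{Bo99}). Applying \eqref{eq:lc} to $p^x$ gives
\begin{equation}\label{eq:tangent}
p(y)\le 8\,p(x)e^{-\theta(x)(y-x)}\qquad(x,y\in S).
\end{equation}
If $p$ is the $k$th convolution power of a log-concave density, then so is each $p^x$. Cumulants are additive, so \eqref{eq:lc} yields $|\Lambda'''|\le Ck^{-1/2}(\Lambda'')^{3/2}$. Integrating, we find
\begin{equation}\label{eq:sc}
|\sqrt{\theta'}-1|\le C|\theta|/\sqrt k .
\end{equation}
The case $k=1$, together with the finiteness of $\Lambda$ on $(-1,1)$, provides an absolute $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
[-\delta,\delta]\subset S,\qquad \tfrac12\le\theta'\le2\ \text{ on }[-\delta,\delta],\qquad |x|\wedge1\le C|\theta(x)|\ \text{ on }S.
\end{equation}
We denote by $\CC$ the central event $\{|\bar X|\le\delta\}$.

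We use Rosenthal's inequality \cite{Ro70} in the following form: for i.i.d.\ $\xi_i$, even $j$ and $m\le n$,
\begin{equation}\label{eq:ros}
\E[(\xi_1+\dots+\xi_m)^j]\le C_j\big\{(n\E\xi)^j+(n\E\xi^2)^{j/2}+n\E\xi^j\big\}.
\end{equation}
For i.i.d.\ pairs $(U_i,V_i)$ we also have
\begin{equation}\label{eq:mixed}
\E[\bar U^2\bar V^2]\le C\Big((\E U)^2+\frac{\E U^2}n\Big)\Big((\E V)^2+\frac{\E V^2}n\Big)+\frac{C\,\E[U^2V^2]}{n^3}.
\end{equation}
To check this, expand the fourfold sum according to which indices coincide, and bound $\E[UV]$, $\E[U\cdot UV]$ and $\E[V\cdot UV]$ by Cauchy--Schwarz. As the estimate is termwise, it persists if the sums defining $\bar U$ and $\bar V$ are restricted to arbitrary sets of indices. Lastly, by distinguishing $|y|\le 2$ from $|y|>2$,
\begin{equation}\label{eq:elem}
y^2+(y+z)^4\le C(y^2\wedge1+z^4)\qquad\text{whenever }|y+z|\le1 .
\end{equation}

Call $p$ \emph{regular} if it is the $k$th convolution power of a log-concave density for some $k\ge k_0$, where $k_0\ge4$ is an absolute constant fixed in the next proof.

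\begin{lemma}\label{lem:reg}
Let $p$ be regular. Then $|\rho|\le C(1+|\theta|)$ and $\E_p[\theta^4]\le C$. If $\J(p,q)<\infty$ and $u=\sqrt{q/p}-1$, then $\sqrt q\in H^1(\R)$ and
\begin{equation}\label{eq:hardy}
\E_p[(1+\theta^2)u^2]\le C\J(p,q),\qquad \E_q[\theta^2+\rho^2+\rho_q^2]\le C(1+\J(p,q)).
\end{equation}
\end{lemma}

\begin{proof}
Write $p^x$ as the convolution of two log-concave densities, each carrying at least a third of the variance. The total variation of a unimodal density is twice its supremum, so \eqref{eq:lc} gives $|(p^x)'|\le6\theta'(x)$. The same argument shows that convolution squares are Lipschitz, so $p$ is $C^1$ on $\R$ and tends to $0$ at both ends of $S$. Dividing by $p^x(x)$ and using \eqref{eq:sc}, we obtain
$$|\rho+\theta|\le48\sqrt{\theta'}\le C(1+|\theta|/\sqrt k).$$
Let $\theta_L$ be $\theta$ clipped to $[-L,L]$. If $k_0$ is large enough, the last display and \eqref{eq:sc} give, for $j\in\{1,3\}$,
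$$\T(\theta_L^j,p)\le j\theta_L^{j-1}\big(2+C\theta_L^2/k\big)+C|\theta_L|^j-\tfrac78\theta_L^{j+1}\le C-\tfrac12\theta_L^{j+1}.$$
Integrating $(\theta_L^3p)'$ over $S$ and letting $L\to\infty$ proves $\E_p[\theta^4]\le C$. For bounded $f$ with $\E_p[f'^2]<\infty$, integrating $(f^2\theta_Lp)'$ gives
$$\tfrac12\E_p[\theta_L^2f^2]\le C\E_p[f^2]+2\E_p|\theta_Lff'|,$$
whence $\E_p[\theta^2f^2]\le C\E_p[f^2+f'^2]$. By truncation this applies to $f=u$. With $g=1+u$, the Poincar\'e inequality gives
$$\E_p[u^2]=2(1-\E_pg)\le2\,{\rm Var}_p(g)\le C\J(p,q),$$
and \eqref{eq:hardy} follows. In particular $\sqrt q\in H^1(S)$. If $q$ had a positive limit at a finite endpoint, then $\rho$ would be square integrable near that point, and $p$ could not tend to $0$ there. Hence $\sqrt q\in H^1(\R)$.
\end{proof}

The second lemma does not require regularity. From now on in this section we write
$$Z=X\I_{\{|X|\le\sqrt n\}},\qquad Y=X-Z.$$

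\begin{lemma}\label{lem:few}
Let $n\ge2$ and let $K\ge1$ satisfy \eqref{eq:K}.
\begin{enumerate}[(1)]
\item We have $|x|\wedge n\le CK|\theta(x)|$ on $S$.
\item If $K^2\le n$, then $|x|\le CK^2n^{-1/2}\theta(x)^2$ for all $x\in S$ with $|x|\ge\sqrt n$.
\item Let $X$ take values in $S$, with $\E[X^2\wedge n]\le L$ and $n(\E Z)^2\le L$. Then $\E[\bar Z^4]\le C_Ln^{-2}$ and
$$\E[\bar Y^2\wedge1]+\E[\theta(\bar X)^2;\CC^c]\le C_L\Big(\frac{K^2}n\E[\theta(Y)^2]+\frac1{n^2}\E[\theta(X)^2]\Big),$$
where $C_L$ depends only on $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use \eqref{eq:delta} and \eqref{eq:K} with $m=\lceil|x|\rceil\wedge n$. This implies (2) for $\sqrt n\le|x|\le n^{3/2}$, where $(|x|\wedge n)^2\ge|x|\sqrt n$. If $K^2\le n$, then \eqref{eq:K} shows that $\theta(x)^2/|x|$ does not increase when $x$ is replaced by $x/n$. Iterating gives (2) for larger $|x|$.

For (3), note that $|Z|\le\sqrt n$. By \eqref{eq:ros}, for $j\le6$ even, $\E[\bar Z^j\,|\,X_i]\le C_Ln^{-j/2}$. This gives the first claim and, with \eqref{eq:crude},
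$$\E[\theta(\bar X)^2;|\bar Z|>\delta/2]\le C_Ln^{-2}\,\E[\theta(X)^2].$$
Let $N$ be the number of nonzero $Y_i$. On $\CC^c\cap\{|\bar Z|\le\delta/2\}$ the average $\bar Y$ has the sign of $\bar X$, and $|\bar X|\le2|\bar Y|$. The most extreme $Y_i$ of that sign therefore satisfies both $|\bar X|\le2N|Y_i|/n$ and $|\bar X|\le|Y_i|$. Applying \eqref{eq:K} with $m=1\vee\lfloor n/(2N)\rfloor$ gives $|\theta(\bar X)|\le4KN|\theta(Y_i)|/n$. Moreover, by (1),
$$\bar Y^2\wedge1\le CK^2n^{-2}N\textstyle\sum_i\theta(Y_i)^2 .$$
It remains to observe that $\E[N^2\sum_i\theta(Y_i)^2]\le C_Ln\E[\theta(Y)^2]$, because $n\Prob(Y\ne0)\le L$.
\end{proof}

The third lemma represents the score of a sum by means of a solution of Stein's equation. Put
$$\lambda=\E_p[Z],\qquad \ell(x)=x\I_{\{|x|\le\sqrt n\}}-\lambda,\qquad \tau(x)=\frac1{p(x)}\int_x^b\ell(y)p(y)\,dy,$$
so that $\T(\tau,p)=-\ell$ and, by \eqref{eq:lc}, $|\lambda|\le Ce^{-c\sqrt n}$. Define
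$$B=\begin{cases}\bar X-\bar\ell+(1-\bar\tau)\bar\rho-\overline{\tau'}/n&\text{on }\CC,\\ \bar\rho&\text{on }\CC^c,\end{cases}\qquad
\Phi=\begin{cases}\bar X^4+n^{-2}&\text{on }\CC,\\ \theta(\bar X)^2&\text{on }\CC^c.\end{cases}$$

\begin{lemma}\label{lem:score}
Let $p$ be regular, let $n\ge12$ and let $K\ge1$ satisfy \eqref{eq:K}.
\begin{enumerate}[(1)]
\item We have $|\tau|\le CK$, $|\ell|+|\tau'|\le CK(1+|\theta|)$ and $|\E_p[\tau]-1|\le C/n$.
\item If $\J(p,q)<\infty$ and $r=r(p,q)$, then $\E_q[\ell+\tau r]=0$ and
\begin{equation}\label{eq:id}
\rho_{q_n}(T)=\E_q[\overline{\rho_q}\,|\,T]=\E_q\big[-\bar\ell-\overline{\tau r}+(1-\bar\tau)\overline{\rho_q}-\overline{\tau'}/n\,\big|\,T\big].
\end{equation}
\item We have $\rho_{p_n}(T)+\bar X\I_\CC=\E_p[B\,|\,T]$ and $\E_p[B^2\,|\,T]\le C\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[-\delta,\delta]$ we have $p\ge c$, by \eqref{eq:tangent} with $y=0$, and so $|\tau|\le C$. For $x>\delta$, insert \eqref{eq:tangent} and $|\ell(y)|\le x\wedge\sqrt n+(y-x)+1$ in the definition of $\tau$. For $x<-\delta$ do likewise with the integral over $(a,x)$. This bounds $(1+|\theta|)|\tau|$ by $C(1+|x|\wedge\sqrt n)$. Since $\tau'=-\ell-\tau\rho$, we get
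\begin{equation}\label{eq:tau}
(1+|\theta|)|\tau|+|\tau\rho|+|\tau'|+|\ell|\le C(1+|x|\wedge\sqrt n).
\end{equation}
Also $\E_p[\tau]=\E_p[X\ell(X)]=\E_p[Z^2]$. Now (1) follows from Lemma \ref{lem:few}(1) and \eqref{eq:lc}.

If $w_1,\dots,w_n$ are bounded Lipschitz functions on $\R^n$ with sum $1$, integration by parts against test functions of $T$ gives
$$\rho_{q_n}(T)=\E_q\Big[\sum_i\big(\partial_iw_i+w_i\,\rho_q(X_i)\big)\,\Big|\,T\Big].$$
There are no boundary terms because $\sqrt q\in H^1(\R)$. Take first $w_i=1/n$, and then $w_i=(\tau(x_i)+1-\bar\tau)/n$, which \eqref{eq:tau} permits. By \eqref{eq:facto}, $\T(\tau,q)=-\ell-\tau r$, and this function has $q$-mean zero. This proves (2). The case $q=p$ is the identity in (3).

The law of the sample given $\bar X=x$ is the same under $p$ as under $p^x$. The conditional law of $j\le2n/3$ coordinates has, with respect to $(p^x)^{\otimes j}$, a density at most $\sup(p^x)_{n-j}/(p^x)_n(nx)$, which is at most $C$ by \eqref{eq:lc}. Hence
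\begin{equation}\label{eq:ens}
\E_p[F\,|\,\bar X=x]\le C\,\E_{p^x}[F]
\end{equation}
for every $F\ge0$ that depends on at most $2n/3$ coordinates. By convexity and \eqref{eq:hardy},
$$\E_p[\bar\rho^2\,|\,\bar X=x]\le C\E_{p^x}[\rho^2]\le C(1+\theta(x)^2),$$
which settles the case $|x|>\delta$.

Let $|x|\le\delta$, so that $p^x$ has uniformly exponential tails. By convexity, \eqref{eq:tau} and \eqref{eq:ens}, the terms $\bar X-\bar\ell=\bar Y+\lambda$ and $\overline{\tau'}/n$ have conditional second moments at most $Cn^{-2}$. For the remaining term take $U=1-\tau$ and $V=\rho$. Under $p^x$ the moments $\E U^2$, $\E V^2$ and $\E[U^2V^2]$ are bounded, and $\E V=-\theta(x)$. Furthermore $|\E U|\le C(|x|+1/n)$, since the derivative $\theta'(x){\rm Cov}_{p^x}(\tau,X)$ of $\E_{p^x}[\tau]$ is bounded. Split the indices into four groups of size at most $n/3$. Then $\bar U\bar V$ is a sum of sixteen products, to each of which \eqref{eq:ens} and \eqref{eq:mixed} apply. This gives the bound $C(x^2+1/n)^2$.
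\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
Let $q$ be centred, with $0<J:=\J(p,q)<\infty$. Write $J_n=\J(p_n,q_n)$ and $K=\sqrt{M_n}$. As $M_n$ is nondecreasing, it suffices to prove
\begin{equation}\label{eq:goal}
J_n\le CK^2J/n .
\end{equation}
By Theorem \ref{th:sub} we may assume that $n$ exceeds any given absolute constant.

We may also assume that $p$ is regular. Indeed, for $k\in\{k_0,k_0+1\}$ the standardization of $p_k$ is regular. It has the same moment constants as $p$, because the function $\theta$ attached to $p_k$ is $\theta(\cdot/k)$. The regular case and Theorem \ref{th:sub} then give $mJ_{km}\le CM_mJ_k\le CM_mJ$. Every large $n$ can be written $k_0m+(k_0+1)m'$ with $m,m'\ge cn$, and one more application of Theorem \ref{th:sub} yields \eqref{eq:goal}.

So let $p$ be regular, and write $q=g^2p$, $u=g-1$ and $r=r(p,q)$. By \eqref{eq:hardy}, $\int|q-p|\le C\sqrt J$, and thus
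\begin{equation}\label{eq:meantau}
|\E_q[1-\tau]|\le C(K\sqrt J+1/n).
\end{equation}
This estimate does not use the centring of $q$. We distinguish three ranges of $J$, with $c_1$ a small absolute constant.

\medskip\noindent\emph{Case 1: $J\ge c_1$.} By \eqref{eq:id}, $\E_q[\rho_{q_n}(T)^2]\le\E_q[\rho_q^2]/n$. By Lemma \ref{lem:score}(3) and the definition of $M_n$,
$$\E_q[\rho_{p_n}(T)^2]\le C\E_q[\theta(\bar X)^2]+Cn^{-2}\le CK^2(1+\E_q[\theta^2])/n.$$
Now \eqref{eq:goal} follows from \eqref{eq:hardy}.

\medskip\noindent\emph{Case 2: $1/n\le J<c_1$.} Here the sample has density $q$. Let $D=\{x\in S: g(x)\le2,\ |x|\le\sqrt n\}$, $\eta=\Prob(X\notin D)$ and $x_0=\E[X\,|\,X\in D]$. Since $g\le2u$ where $g>2$, Lemma \ref{lem:reg} and \eqref{eq:lc} give
\begin{equation}\label{eq:exc}
\E_q[1+\theta^2;D^c]\le CJ,\qquad |\E_q[X;D]|\le3\,\E_p[u^2]^{1/2}+\Prob_p(D^c)^{1/2}\le C\sqrt J .
\end{equation}
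For $c_1$ small we thus have $\eta\le1/4$ and $|x_0|\le C\sqrt J\le\delta/2$. Let $X'$ equal $x_0$ if $X\in D$ and $X$ otherwise, and let $W=X-X'$. Both variables are centred, and $\E[\theta(X')^2]\le CJ$. Also $|W|\le2\sqrt n$, and $\E|W|^j\le C_j$ because $q\le4p$ on $D$. Therefore
\begin{equation}\label{eq:two}
\E[(\bar X')^2\wedge1]+\E[\bar W^4]\le C\E[\theta(\bar X')^2]+Cn^{-2}\le CK^2J/n .
\end{equation}

We claim that also
\begin{equation}\label{eq:tail}
\E[\theta(\bar X)^2;\CC^c]\le CK^2J/n .
\end{equation}
As $\theta$ can be arbitrarily steep, we cannot simply replace $\bar X$ by $\bar X'$. We shall absorb $\bar W$ by slightly reducing the sample size. Let $N$ count the $X_i$ outside $D$, put $\mu=n\eta$, and let $\Omega$ be the event that $|N-\mu|$ and $|n\bar W|$ are both at most $n^{3/5}$. By \eqref{eq:ros} with $j=30$, $\Prob(\Omega^c\,|\,X_i)\le Cn^{-3}$. So, by \eqref{eq:crude}, $\Omega^c$ contributes at most $Cn^{-2}$ to \eqref{eq:tail}. If $\eta=0$, then $X=W$ and $\Omega\cap\CC^c$ is empty. Otherwise set
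$$m=\lfloor n-n^{2/3}\rfloor,\qquad x_1=x_0\,\frac{n-\mu}{m-\mu},\qquad \Xi=\frac1m\Big(\sum_{X_i\notin D}X_i+(m-N)x_1\Big).$$
We have $m\Xi-n\bar X=(\mu-N)(x_1-x_0)-n\bar W$. On $\Omega\cap\CC^c$ the absolute value of this difference is at most $2n^{3/5}\le(n-m)|\bar X|$. On that event, therefore, $\Xi$ has the sign of $\bar X$ and $|\Xi|\ge|\bar X|$.

Let $X''$ be drawn from the law of $X$ given $X\notin D$ with probability $\mu/m$, and equal $x_1$ otherwise. Then $X''$ is centred and $\E[\theta(X'')^2]\le CJ$. For $j\le m$, the law of $\Xi$ given $N=j$ is that of $\bar X''_m$ given that exactly $j$ draws are of the first kind. Let $Q_j$ be the ratio of the ${\rm Bin}(n,\mu/n)$ and ${\rm Bin}(m,\mu/m)$ probabilities of $j$. In the window $\{j\ge0:|j-\mu|\le n^{3/5}\}$,
$$\frac{Q_{j+1}}{Q_j}=1+\frac{(n-m)(j-\mu)}{(m-j)(n-\mu)}=1+O(n^{-11/15}),$$
so $Q_j$ varies there by a bounded factor. The window has ${\rm Bin}(m,\mu/m)$ probability at least $1/2$, and hence $Q_j\le C$ throughout it. It follows that
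$$\E[\theta(\bar X)^2;\Omega\cap\CC^c]\le\E[\theta(\Xi)^2;|N-\mu|\le n^{3/5}]\le C\E[\theta(\bar X_m'')^2]\le CK^2J/m,$$
which proves \eqref{eq:tail}.

Now \eqref{eq:id} reads $\rho_{q_n}(T)=\E[R-\bar W\,|\,T]$, with
$$R=\overline{W-\ell-\tau r}+(1-\bar\tau)\overline{\rho_q}-\overline{\tau'}/n .$$
The variable $W-\ell-\tau r$ is centred. Its second moment is at most $CK^2J$ by \eqref{eq:exc} and Lemma \ref{lem:score}(1), since $W-\ell$ equals $\lambda-x_0$ on $D$ and $-\ell$ on $D^c$. For the second term of $R$ use \eqref{eq:mixed}, \eqref{eq:meantau} and $\E[\rho_q]=0$; for the third use $\E[\tau'^2]\le CK^2$. Altogether $\E[R^2]\le CK^2J/n$. Finally, Lemma \ref{lem:score}(3), together with \eqref{eq:elem} on $\CC$ and $\bar W^2\le1+\bar W^4$ on $\CC^c$, gives
$$(\bar W+\rho_{p_n}(T))^2\le C\big((\bar X')^2\wedge1+\bar W^4+n^{-2}+\theta(\bar X)^2\I_{\CC^c}\big).$$
Since $J_n\le2\E[R^2]+2\E[(\bar W+\rho_{p_n}(T))^2]$, \eqref{eq:goal} follows from \eqref{eq:two} and \eqref{eq:tail}.

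\medskip\noindent\emph{Case 3: $J<1/n$.} Put $\Psi=B^2+\Phi$, a function of the sample which does not depend on $q$. We first show that
\begin{equation}\label{eq:weight}
\E_h[\Psi]\le CK^2n^{-2}\qquad\text{for every density $h$, centred or not, with }\J(p,h)\le4/n .
\end{equation}
Let $v=\sqrt{h/p}-1$, so that $\E_p[(1+\theta^2)v^2]\le C/n$. Under $h$ we then have
$$\E[X^2\wedge n]\le C,\qquad |\E Z|\le Cn^{-1/2},\qquad \E[\theta(X)^2]\le C,\qquad\E[\theta(Y)^2]\le C/n.$$
By Lemma \ref{lem:few}(3) and \eqref{eq:elem}, both $\E[\Phi]$ and $\E[(\bar X-\bar\ell)^2;\CC]$ are at most $CK^2n^{-2}$. The same bound holds for the second moment of $\overline{\tau'}/n$. It holds for that of $(1-\bar\tau)\bar\rho$ by \eqref{eq:mixed} and \eqref{eq:meantau}, because $|\E\rho|=|\E[r(p,h)]|\le2n^{-1/2}$. To treat $B$ on $\CC^c$, write $\rho=f_1+f_2$ with $f_1=\rho\I_{\{v\le1\}}$. Lemma \ref{lem:reg} gives $\E[f_1^4]\le C$ and $\E[|f_2|+f_2^2]\le C/n$, hence also $|\E f_1|\le Cn^{-1/2}$. Thus $\E[\bar f_1^4+\bar f_2^2]\le Cn^{-2}$. Since $\bar\rho^2\le C(\bar f_1^4+\bar f_2^2+\Phi)$ on $\CC^c$, \eqref{eq:weight} is proved.

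Let $F=\overline{\tau r}+(1-\bar\tau)\bar r$ on $\CC$ and $F=\bar r$ on $\CC^c$, and put $\beta=B-\E_p[B\,|\,T]$. By Lemma \ref{lem:score},
\begin{equation}\label{eq:split}
r(p_n,q_n)(T)=\E_q[F\,|\,T]-\E_q[\beta\,|\,T].
\end{equation}
Since $p$ and $q$ are centred,
$$-\E_q[\tau r]=\E_q[\ell]=\E_p[Z(2u+u^2)]=-\E_p[Y(2u+u^2)].$$
If $K^2>n$, the expression with $Z$ is at most $C(\sqrt J+\sqrt nJ)\le CK\sqrt{J/n}$ in absolute value. If $K^2\le n$, Lemma \ref{lem:few}(2) bounds the expression with $Y$ by $C(e^{-c\sqrt n}\sqrt J+K^2J/\sqrt n)\le CK\sqrt{J/n}$. In both cases $\E_q[(\overline{\tau r})^2]\le CK^2J/n$. By \eqref{eq:mixed} and \eqref{eq:meantau} the same bound holds for $(1-\bar\tau)\bar r$. Moreover $\E_q[\bar r^2;\CC^c]\le2J/n+2J\Prob_q(\CC^c)$, and $\Prob_q(\CC^c)\le CK^2n^{-2}$ by \eqref{eq:weight}. Hence $\E_q[F^2]\le CK^2J/n$.

For the last term in \eqref{eq:split}, let $G=\prod_ig(X_i)$ and write $\langle\cdot\rangle=\E_p[\,\cdot\,|\,T]$, $H^2=\langle G^2\rangle$ and $\Delta^2=\langle(G-1)^2\rangle$. As $\langle\beta\rangle=0$ and $H+\Delta\ge1$,
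$$|\langle\beta G\rangle|\le\langle\beta^2\rangle^{1/2}(H\wedge\Delta)\le2\langle\beta^2\rangle^{1/2}H\Delta .$$
Using $G^2=(G-1)G+G$ and Lemma \ref{lem:score}(3), we deduce $\langle\beta G^2\rangle^2\le CH^2\langle\Psi(G-1)^2\rangle$. Since $\E_q[\beta\,|\,T]=\langle\beta G^2\rangle/H^2$ and $H^2=(q_n/p_n)(T)$, this integrates to
\begin{equation}\label{eq:fibre}
\E_q\big[\E_q[\beta\,|\,T]^2\big]\le C\|G-1\|_\Psi^2,\qquad\text{where }\|f\|_\Psi^2=\E_p[\Psi|f|^2].
\end{equation}

To bound this norm we amplify the perturbation. Put $t=2(nJ)^{-1/2}\ge2$ and, for complex $z$ with $|z|=t$,
$$G_z=\prod_i(1+zu(X_i))=1+\sum_{j=1}^nz^je_j .$$
As $2\E_p[u]=-\E_p[u^2]$, the number $\nu=\E_p[|1+zu|^2]=1+(t^2-{\rm Re}\,z)\E_p[u^2]$ lies in $[1,1+C/n]$. The density $h=|1+zu|^2p/\nu$ satisfies $\J(p,h)\le t^2J=4/n$. So \eqref{eq:weight} gives $\|G_z\|_\Psi^2=\nu^n\E_h[\Psi]\le CK^2n^{-2}$. Cauchy's formula now yields $\|e_j\|_\Psi\le Ct^{-j}K/n$, and therefore
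$$\|G-1\|_\Psi\le\sum_j\|e_j\|_\Psi\le\frac{CK}{nt}\le CK\sqrt{J/n}.$$
With \eqref{eq:split} and \eqref{eq:fibre}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $X$ be centred with values in $S$ and $A=\E[\theta(X)^2]<\infty$. Consider the mixture $q=\E[p^X]$. The laws $p^x$ increase stochastically with $x$, so their first absolute moments are at most $|x|+2$, and $q$ is centred. The ratio $q/p$ is a Laplace transform which is finite on $S$. Differentiating it and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:mix}
\J(p,q)\le A .
\end{equation}

Let $0\le\varphi\le\theta^2$ be nonincreasing on $(a,0]$ and nondecreasing on $[0,b)$, and let $k_0\le m\le n$. Given $X_1,\dots,X_m$, the density $p^{X_1}*\dots*p^{X_m}$ is log-concave with mean $m\bar X_m$. So \eqref{eq:lc} gives $\E[\varphi(\bar X_m)]\le e\,\E_q[\varphi(\bar X_m)]$. The standardization of $p_m$ is regular, and its function $\theta$ is $\sqrt m\,\theta(\cdot/\sqrt m)$. Applying Lemma \ref{lem:reg} to it, with $(1+u)^2\le2+2u^2$, we obtain
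\begin{equation}\label{eq:LB}
\E[\varphi(\bar X_m)]\le2e\,\E_p[\varphi(\bar X_m)]+C\Sigma_nA/m,\qquad \E_p[\theta(\bar X_m)^2]\le C/m .
\end{equation}

We first deduce that \eqref{eq:K} holds with $K^2=C\Sigma_n$. By reflection take $x>0$. We may assume that $m$ exceeds any given absolute constant. Let $L$ be a large absolute constant and suppose that $x\ge L\sqrt m$. Take the two-point variable of Example \ref{ex} with $\varepsilon=x^{-2}$, for which $A\le C\theta(x)^2/x^2$, and put $j=\lfloor m/2\rfloor$. If exactly one of $j$ draws equals $x$, their sum is at least $x/2$. Thus, for $L$ large,
$$\Prob(\bar X_j\ge x/m)\ge\frac j{2x^2},\qquad 2e\,\Prob_p(\bar X_j\ge x/m)\le2e^{2-x/\sqrt{3m}}\le\frac j{4x^2}.$$
Now \eqref{eq:LB}, with sample size $j$ and $\varphi=\theta(x/m)^2\I_{[x/m,b)}$, gives $m^2\theta(x/m)^2\le C\Sigma_n\theta(x)^2$.

If $x<L\sqrt m$, then $x/m\le\delta$ and $m\theta(x/m)\le2x$, so it is enough to show that $x\le C\sqrt{\Sigma_n}\,\theta(x)$. For $x$ below an absolute constant this follows from \eqref{eq:delta}. For larger $x$, apply the previous case with $m'=\lfloor x^2/L^2\rfloor\le m$, noting that $m'\theta(x/m')\ge x/2$. This establishes \eqref{eq:K}.

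With this $K$, it remains to prove $n\E[\theta(\bar X)^2]\le CK^2A$ for $n\ge k_0$ and arbitrary centred $X$. If $K^2A\ge1$, this is \eqref{eq:LB} with $\varphi=\theta^2$. Suppose that $K^2A<1$. Lemma \ref{lem:few}(1) gives $\E[X^2\wedge n]\le CK^2A$. We also have $n(\E Z)^2\le CK^2A$. When $K^2\le n$ this follows from $\E Z=-\E Y$ and Lemma \ref{lem:few}(2). When $K^2>n$ it follows from $\E|Z|\le C(\sqrt A+\sqrt nA)$, a consequence of \eqref{eq:delta}. Hence $\E[\bar Z^2]\le CK^2A/n$, and Lemma \ref{lem:few}(3) applies with an absolute $L$. Since $\theta(\bar X)^2\le C(\bar Z^2+\bar Y^2\wedge1)$ on $\CC$, the proof is complete.
\end{proof}

Several of our tools have earlier sources. The first identity in \eqref{eq:id} is that of Stam and Blachman \cite{St59,Bl65}. Non-constant weights $w_i$ go back to Ball, Barthe and Naor \cite{BBN03}, and Stein kernels are used to represent scores of sums in \cite{NPS14}. Inequality \eqref{eq:sc} expresses the self-concordance of the Cram\'er transform (see \cite{BE14}), and \eqref{eq:ens} is a standard form of the equivalence of ensembles (see \cite{DF88}). Rates in the Fisher information central limit theorem, such as those of \cite{JB04}, compare $p_n$ and $q_n$ separately with a Gaussian. Their error terms do not vanish as $q$ approaches $p$, so they do not bound $\Sigma_n$.

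\section{Application}

Theorem \ref{th:main} reduces the questions of the Foreword to estimates on sample means. The first has the following answer, in which $\rho$ is the right derivative of $\log p$.

\begin{corollary}\label{cor:crit}
Let $p$ be a centred log-concave density on $\R$.
\begin{enumerate}[1.]
\item If $S$ is bounded, then $\sup_n\Sigma_n(p)<\infty$.
\item If $S$ is a half-line, then $\sup_n\Sigma_n(p)=\infty$.
\item If $S=\R$, then $\sup_n\Sigma_n(p)<\infty$ if and only if there is $L\ge1$ such that
\begin{equation}\label{eq:crit}
\Big|\frac{\rho(y)}y\Big|\le L\,\Big|\frac{\rho(x)}x\Big|\qquad\text{whenever }L\le|y|\le|x|/L .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\psi(x)=\theta(x)/x$, which extends to a continuous positive function on $S$. We show that $M_n$ is bounded if and only if, for some $L\ge1$,
\begin{equation}\label{eq:psi}
\psi(y)\le L\psi(x)\qquad\text{whenever }x,y\in S\text{ and }|y|\le|x|/L .
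\end{equation}

Suppose that $M_n\le K^2$ for all $n$. Let $t=|x/y|\ge1$ and $m=\lfloor t\rfloor$. If $x$ and $y$ have the same sign, \eqref{eq:K} gives $\psi(y)\le2K\psi(x)$. Otherwise let $X$ equal $x$ with probability $1/(1+t)$ and $y$ with probability $t/(1+t)$. Then $X$ is centred and $\Prob(\bar X_m=y)\ge1/e$, so that
$$m\,\theta(y)^2/e\le K^2\big(\theta(y)^2+\theta(x)^2/t\big).$$
For $t\ge4eK^2$ this gives $\psi(y)^2\le4eK^2\psi(x)^2$, and \eqref{eq:psi} holds.

Conversely, assume \eqref{eq:psi}, and let constants depend on $L$. As $\theta$ increases, $\psi(y)\le L\psi(x)$ for all $0<y\le x<b$. Also $\theta(x)\to\infty$ as $x\to b$; this is automatic if $b$ is finite and follows from \eqref{eq:psi} otherwise. Given a centred $X$ with $0<A=\E[\theta(X)^2]<\infty$, choose $y>0$ with $\theta(y)^2=A$. For $|x|\ge Ly$ we have $x^2\le L^2y^2\theta(x)^2/A$, so $\E[X^2]\le2L^2y^2$. Consequently
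$$\E[\theta(\bar X)^2;0<\bar X\le y]\le L^2\psi(y)^2\,\E[\bar X^2]\le CA/n .$$
For the rest of the positive half-line we use
\begin{equation}\label{eq:max}
\E[\theta(\bar X)^2;\bar X>y]\le nL^2\,\E\big[\psi(X_1)^2\bar X^2;\ \bar X>y,\ X_1=\max_iX_i\big].
\end{equation}
Condition on $X_1=x>y$. Put $s=x\vee\sqrt n\,y$, and let $\xi_i$ be $X_i$ clipped to $[-s,s]$. Then $n\E\xi^2\le Cs^2$ and $n|\E\xi|\le n\E[X^2]/s\le Cs$. By \eqref{eq:ros}, $\zeta=(x+\sum_{i\ge2}\xi_i)/n$ satisfies $\E[\zeta^4]\le Cs^4/n^4$. On the event in \eqref{eq:max} we have $y<\bar X\le\zeta$, and so $\bar X^2\le\zeta^2\wedge(\zeta^4/y^2)$. Using the first bound if $s=x$ and the second if $s=\sqrt n\,y$, we find that the conditional expectation of $\bar X^2$ on this event is at most $Cx^2/n^2$. Thus \eqref{eq:max} is at most $CA/n$. The negative half-line is treated in the same way, and $M_n$ is bounded.

At a finite endpoint of $S$, $\psi$ tends to infinity. Hence \eqref{eq:psi} fails on a half-line: fix $x$ far out and let $y$ approach the endpoint. It holds on a bounded interval, because $\inf\psi>0$ and a large $L$ confines $y$ to a compact subset of $S$.

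If $S=\R$, use \eqref{eq:tangent} with $y=2x$ and $y=x/2$. Since $|\theta|$ and $|\rho|$ are bounded away from zero at infinity, we obtain
\begin{equation}\label{eq:compare}
\tfrac12|\rho(x/2)|\le|\theta(x)|\le2|\rho(2x)|\qquad\text{for all large }|x|.
\end{equation}
Up to the value of $L$, \eqref{eq:crit} is therefore equivalent to \eqref{eq:psi} restricted to large $|y|$. The restricted condition implies $\inf\psi>0$, and hence the full condition. Theorem \ref{th:main} concludes the proof.
\end{proof}

We finish with explicit targets, among them the exponential and quartic densities for which Ley and Swan \cite{LS11} compute constants. We are not aware of earlier estimates of $\Sigma_n$ for a non-Gaussian target. Strong log-concavity gives contraction of $\J$ under Gaussian noise \cite{Wi25}, and one might expect it to give Stam's inequality too. The last item shows that it does not even improve the order $n^2$ supplied by Theorem \ref{th:sub}.

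\begin{corollary}\label{cor:ex}$\mbox{}$
\begin{enumerate}[1.]
\item If $p$ is uniform, semicircular, proportional to $e^{-x^4/12}$, or proportional to $e^{-|x|^\alpha}$ with $\alpha\ge2$, then $\Sigma_n$ is bounded.
\item If $p$ is proportional to $e^{-|x|^\alpha}$ with $1\le\alpha\le2$, then $c_\alpha n^{4-2\alpha}\le\Sigma_n\le C_\alpha n^{4-2\alpha}$ for all $n$.
\item If $p$ is exponential, then $\Sigma_n=n^2$. In particular the constant in Theorem \ref{th:sub} is optimal.
\item There is an even density $p$ such that $p(x)e^{x^2/2}$ is log-concave and $\Sigma_n\ge cn^2$ for all $n$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of items 1 and 2]
Item 1 is immediate from Corollary \ref{cor:crit}. For item 2 put $\gamma=2\alpha-2$ and $\varphi(x)=x^2\wedge|x|^\gamma$, with the convention $0^0=0$. By \eqref{eq:compare}, $\theta^2$ and $\varphi$ are comparable, with constants depending on $\alpha$. Taking $x=m=n$ in \eqref{eq:K} gives $M_n\ge c_\alpha n^{2-\gamma}$.

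For the reverse bound, split a centred $X$ as $U+V$ with $U=X\I_{\{|X|\le1\}}$, and note that $\varphi(s+t)\le4(s^2+|t|^\gamma)$. If $\gamma\le1$, then $\E[\bar U^2]\le\E[U^2]$ and $\E|\bar V|^\gamma\le n^{1-\gamma}\E|V|^\gamma$. If $\gamma>1$, write $\bar X=(\bar U-\E U)+(\bar V-\E V)$. The first term has second moment at most $\E[U^2]/n$. For the second, the von Bahr--Esseen inequality \cite{vBE65} gives
$$\E|\bar V-\E V|^\gamma\le2n^{1-\gamma}\,\E|V-\E V|^\gamma .$$
In both cases $\E[\varphi(\bar X)]\le Cn^{1-\gamma}\E[\varphi(X)]$. Hence $M_n\le C_\alpha n^{2-\gamma}$, and Theorem \ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of items 3 and 4]
Let $p$ be exponential with rate $1$. Fix $n$, let $R\to\infty$ and put $\varepsilon=R^{-6}$. Let $q$ be the mixture which gives weight $\varepsilon$ to the exponential law of mean $R^2$, and the remaining weight to the exponential law that makes the overall mean $1$. The latter has rate $1+O(R^{-4})$. Both components are tilts of $p$, so \eqref{eq:mix} gives $\J(p,q)\le(1+o(1))\varepsilon$.

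Let $f$ equal $1$ on $[2R,R^3]$, vanish outside $[R,2R^3]$, and be linear on the two remaining intervals. Both $[2R,R^3]$ and $[R,2R^3]$ have $q_n$-probability $(1+o(1))n\varepsilon$. Since $\rho_{p_n}(s)=(n-1)/s-1$, we have $\T(f,p_n)=-f+O(1/R)$ on the support of $f$. By \eqref{eq:facto} and Cauchy--Schwarz,
$$\J(p_n,q_n)\ge\frac{\E_{q_n}[\T(f,p_n)]^2}{\E_{q_n}[f^2]}=(1+o(1))\,n\varepsilon .$$
Thus $\Sigma_n\ge n^2$, and Theorem \ref{th:sub} gives equality.

For item 4, put $a_k=((k+1)!)^2$ and define an even density by
$$-\rho(x)=x+\sum_{k\ge1}a_k\I_{\{x\ge k!\}}\qquad(x>0).$$
Then $p(x)e^{x^2/2}$ is log-concave, and $a_k\le|\rho|\le3a_k$ on $[k!,(k+1)!)$. Fix $n$ and take $x=2n\,k!$ with $k$ large. By \eqref{eq:compare}, $\theta(x/n)\ge a_k/2$ and $\theta(x)\le6a_k$. So \eqref{eq:K} gives $M_n\ge n^2/144$, and Theorem \ref{th:main} applies.
\end{proof}

The family $e^{-|x|^\alpha}$, $\alpha\ge1$, thus has two thresholds. Uniformly over $n$ and centred $q$, Stam's inequality holds up to a constant exactly when $\alpha\ge2$, and the weaker bound $\J(p_n,q_n)\le C_\alpha\J(p,q)$ holds exactly when $\alpha\ge3/2$.

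\end{document}
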